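\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{inequ}{Inequality}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\Op}{O_{\rm p}}
\newcommand{\op}{o_{\rm p}}
\newcommand{\bth}{\boldsymbol\theta}
\newcommand{\bze}{\boldsymbol\zeta}
\newcommand{\cF}{\mathcal F}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cB}{\mathcal B}
\newcommand{\KL}{{\rm KL}}

\title{Sharp Thresholds and Efficient Inference in the $\beta$-model\\ under Edge Differential Privacy via Jittering}
\author{Claude}
\date{Autonomous unpublished manuscript}

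\begin{document}
\maketitle

\begin{abstract}
A network can be made edge differentially private by jittering, that is, by flipping the status of each pair of nodes at random. For the $\beta$-model with $p$ nodes and bounded parameters, \cite{CHKYY} constructed an estimator that is asymptotically normal when the privacy level satisfies $\pi\gg p^{-1/3}\log^{1/6}p$, with a phase transition at $\pi\asymp p^{-1/4}$. We show that neither exponent is intrinsic to the problem. We give a polynomial-time estimator that is asymptotically normal and efficient whenever $\pi\gg p^{-1/2}$. Whenever $\pi\gg p^{-1/2}\log^{1/2}p$, we give simultaneous confidence regions for all $p$ parameters with asymptotically exact coverage and the shortest possible width, including the constant. Both conditions are necessary. The results extend to sparse and heterogeneous networks whose parameters are only bounded from above. In terms of the Fisher information $I_\ell$ of node $\ell$, every parameter can be estimated consistently if and only if $\min_\ell I_\ell\to\infty$, and uniformly consistent estimation is possible if and only if $\sum_\ell\exp(-cI_\ell)\to0$ for every $c>0$.
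\end{abstract}

\section{Introduction.}

The links in a social or financial network are often confidential, while its broad structure is of legitimate scientific interest. Differential privacy \citep{DMNS} reconciles the two by randomizing what is published. A parameter $\pi>0$ limits what the release reveals about any single link, and smaller values give more protection. This paper determines how small $\pi$ can be if the $\beta$-model of \cite{CDS} is to be estimated from a network whose edges have been randomized one by one, and how accurate the inference can then be.

One way to achieve privacy is to publish noisy summary statistics. For the $\beta$-model, \cite{KS} add noise to the degrees and recover the central limit theorem of \cite{YX}. For bounded parameters, \cite{MN} give upper and lower bounds on the mean squared error of degree-based releases that match up to logarithmic factors. Such a release serves only those analyses for which the chosen summary suffices.

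Another way is to publish an entire synthetic network. \cite{KKS} apply the randomized response of \cite{Warner} to each pair of nodes, a mechanism also called jittering or edge flipping. It has been analyzed for block models \citep{HSN} and for random dot-product graphs \citep{VH}. The work closest to ours is \cite{CHKYY}, who estimate each of the $p$ parameters of the jittered $\beta$-model from a ratio of two debiased triangle counts. For bounded parameters, their Theorem 1 gives asymptotic normality when $\pi\gg p^{-1/3}\log^{1/6}p$, with variance of order
\begin{equation}\label{eq:old}
\frac1{p\pi^2}+\frac1{p^2\pi^6}\,.
\end{equation}
The two terms exchange dominance at $\pi\asymp p^{-1/4}$. Their Theorem 3 gives bootstrap-based simultaneous inference when $1\gg\pi\gg p^{-1/3}\log^{1/2}p$. Since then, \cite{FJTY} have proved that the same estimator is rate optimal in sparse networks without privacy. For a directed analogue of the model under edge flipping, \cite{SYJ} have proved consistency and asymptotic normality of the solution to the unweighted degree equations. The degrees of a jittered network are not sufficient statistics, however. As far as we know, neither the exact range of feasible privacy levels nor an efficient estimator has been available.

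We obtain both. For bounded parameters, the results are as follows.
\begin{itemize}
\item First, we construct an estimator that is asymptotically normal whenever $\pi\gg p^{-1/2}$ (Theorem \ref{tm:normal}). It has no phase transition, and the second term of \eqref{eq:old} is absent. Its asymptotic variance is the information bound that would apply if the other $p-1$ parameters were known.
\item Second, whenever $\pi\gg p^{-1/2}\log^{1/2}p$, the estimator is uniformly consistent, and inverting its score statistics gives simultaneous confidence regions for all $p$ parameters (Theorems \ref{tm:cons} and \ref{tm:sim}). No bootstrap is required.
\item Third, no estimator improves on either threshold, on the variance, or on the constant in the width of the regions (Theorem \ref{tm:lower}). Moreover, no mechanism that randomizes each pair separately does better than symmetric jittering.
\end{itemize}

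We prove these results directly for parameters that are only bounded from above. The network may then be sparse, and the information may differ between nodes by polynomial factors. In this generality we find necessary and sufficient conditions for coordinatewise and for uniform consistency at each parameter sequence. For sparse networks, \cite{CHKYY} give convergence rates and leave distributional results open.

Section \ref{sec:dp} recalls the release mechanism. Section \ref{sec:est} presents the estimator, its limit theory and the lower bounds. Section \ref{sec:sim} treats simultaneous inference and the choice of a tuning parameter, and Section \ref{sec:sparse} specializes the results to the sparse $\beta$-model. The proofs are in the appendices.

{\it Notation}. Let $[p]=\{1,\ldots,p\}$. We write $\|\cdot\|$ and $|\cdot|_\infty$ for the Euclidean and maximum norms of a vector, and $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm F}$ for the operator and Frobenius norms of a matrix. The standard normal distribution function is $\Phi$. Limits are taken as $p\to\infty$, and the parameters, the privacy level and the node indices may all depend on $p$. We write $a\lesssim b$ if $a=O(b)$, $a\asymp b$ if $a\lesssim b\lesssim a$, and $a\ll b$ if $a/b\to0$.

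\section{Edge differential privacy via jittering.}\label{sec:dp}

Let $\mathbf X=(X_{i,j})$ be the adjacency matrix of a simple undirected network on $[p]$. A random release is $\pi$-edge differentially private if changing the status of one pair changes the probability of any event by at most a factor $e^\pi$. Jittering releases the network $\mathbf Z=(Z_{i,j})$ in which, independently over the pairs $i<j$,
\[
\PP(Z_{i,j}=1\mid X_{i,j}=0)=\alpha\,,\qquad \PP(Z_{i,j}=0\mid X_{i,j}=1)=\beta\,.
\]
Put $\gamma=1-\alpha-\beta$. Following \cite{CHKYY}, we assume throughout that $\alpha$ and $\beta$ are known, that $\gamma>0$, and that $\alpha,\beta\in[C_1,1/2]$ for a constant $C_1>0$. The privacy level is then
\[
\pi=\log\{1+\gamma/\min(\alpha,\beta)\}\asymp\gamma\,.
\]

Symmetric jittering is the most informative way to privatize the pairs separately. This is a known property of randomized response; see \cite{KOV}.

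\begin{proposition}\label{pn:rr}
Suppose that each $X_{i,j}$ is passed independently through a channel whose output laws $Q_0$ and $Q_1$ satisfy $e^{-\pi}Q_0\le Q_1\le e^\pi Q_0$. Then the release can be simulated from a network jittered with $\alpha=\beta=(1+e^\pi)^{-1}$.
\end{proposition}

To see this, given $Z_{i,j}=z$, draw from the probability measure $R_z=(e^\pi Q_z-Q_{1-z})/(e^\pi-1)$. Given $X_{i,j}=x$, the result has law $(e^\pi R_x+R_{1-x})/(1+e^\pi)=Q_x$.

\section{Efficient private inference for the $\beta$-model.}\label{sec:est}

\subsection{The $\beta$-model and its information.}

Let $\psi(x)=e^x/(1+e^x)$. In the $\beta$-model with parameter $\bth=(\theta_1,\ldots,\theta_p)^\top$, the $X_{i,j}$ with $i<j$ are independent with means $\psi(\theta_i+\theta_j)$. Hence the $Z_{i,j}$ are independent with means
\[
q_{i,j}=\alpha+\gamma\psi(\theta_i+\theta_j)\in[C_1,1-C_1]\,.
\]
When all other parameters are known, the Fisher information and the standardized score for $\theta_\ell$ are
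\begin{equation}\label{eq:info}
I_\ell=\sum_{j\ne\ell}\frac{\{\gamma\psi'(\theta_\ell+\theta_j)\}^2}{q_{\ell,j}(1-q_{\ell,j})}\,,\qquad
G^*_\ell=I_\ell^{-1/2}\sum_{j\ne\ell}\frac{\gamma\psi'(\theta_\ell+\theta_j)}{q_{\ell,j}(1-q_{\ell,j})}(Z_{\ell,j}-q_{\ell,j})\,.
\end{equation}
Write $I_{\min}=\min_\ell I_\ell$ and $\bar I=p^{-1}\sum_\ell I_\ell$.

\begin{condition}\label{c:K}
$\max_{\ell\in[p]}\theta_\ell\le K$ for a known constant $K$.
\end{condition}

Let $u=(u_1,\ldots,u_p)^\top$ with $u_\ell=e^{\theta_\ell}$, and let $U=\|u\|^2$. Under Condition \ref{c:K},
\begin{equation}\label{eq:order}
I_\ell\asymp\gamma^2u_\ell^2(U-u_\ell^2)\,.
\end{equation}
By the \emph{dense case} we mean $|\bth|_\infty\le K$, which is the setting of Theorems 1--3 of \cite{CHKYY}. There $I_\ell\asymp p\gamma^2\asymp p\pi^2$ for all $\ell$.

\subsection{A weighted moment estimator with score refinement.}

Put $Y_{i,j}=(Z_{i,j}-\alpha)/\gamma$ for $i\ne j$, and $Y_{i,i}=0$. Let $B=e^K+1$, $c_0=(1+B^2)^{-2}$ and $x^\circ=\min\{\max(x,0),B^2\}$. For real $x$ define
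\[
f(x)=\int_0^x\frac{{\rm d}y}{(1+y^\circ)^2}\,,\qquad V(x)=\{\alpha+\gamma f(x^\circ)\}\{1-\alpha-\gamma f(x^\circ)\}\,,\qquad \kappa(x)=\frac{f'(x)}{V(x)}\,.
\]
Thus $f(x)=x/(1+x)$ on $[0,B^2]$, and $f$ is continued linearly outside that interval. For $i\ne j$ we have $\EE Y_{i,j}=f(u_iu_j)$ and ${\rm Var}(Z_{i,j})=V(u_iu_j)$.

Independently of $\mathbf Z$, give each pair an independent label that is uniform on $[0,1]$. The pairs with label at most $\eta$ form the pilot sample, and the others form the main sample. Let $m_{i,j}=m_{j,i}$ be the indicator of the main sample, with $m_{i,i}=0$.

\medskip\noindent{\bf Step 1 (pilot weights).} Let $\mathbf Y^0$ have entries $\eta^{-1}(1-m_{i,j})Y_{i,j}$. Obtain $\hat{\mathbf P}$ from its spectral decomposition by keeping the $\lceil1/\eta\rceil$ eigenvalues of largest modulus. Let $\mathbf O$ have entries $f^{-1}(\hat P_{i,j})$, and let $\hat x$ minimize $\|\mathbf O-xx^\top\|_{\rm F}$, which requires only the top eigenpair of $\mathbf O$. Set $v_i=\min(|\hat x_i|,B)$.

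\medskip\noindent{\bf Step 2 (weighted moment equations).} Let $\tilde u$ be the solution of
\begin{equation}\label{eq:moment}
F_i(x):=\sum_jm_{i,j}v_jf(x_ix_j)=\sum_jm_{i,j}v_jY_{i,j}=:d_i\,,\qquad i\in[p]\,,
\end{equation}
in the ball $\cB=\{x\in\mathbb R^p:\|x-v\|\le c_0\|v\|/4\}$. Its coordinates may be negative. If there is not exactly one solution, set $\tilde u=v$.

\medskip\noindent{\bf Step 3 (scores).} For $t\in[0,B]$, let $a_{\ell,j}(t)=m_{\ell,j}v_j\kappa(tv_j)$ and
\begin{align*}
N_\ell(t)&=\gamma\sum_ja_{\ell,j}(t)\{Y_{\ell,j}-f(t\tilde u_j)\}\,,&\sigma_\ell^2(t)&=\sum_ja_{\ell,j}^2(t)V(t\tilde u_j)\,,\\
D_\ell(t)&=\gamma\sum_ja_{\ell,j}(t)\tilde u_jf'(t\tilde u_j)\,,&T_\ell(t)&=N_\ell(t)/\sigma_\ell(t)\,,
\end{align*}
with $0/0=0$. If $N_\ell(0)>0>N_\ell(B)$, let $\hat u_\ell$ be any zero of $N_\ell$ in $(0,B)$. Otherwise let $\hat u_\ell=1$. The estimators of $\theta_\ell$ and $I_\ell$ are
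\[
\hat\theta_\ell=\log\hat u_\ell\,,\qquad \hat I_\ell=\{\hat u_\ell D_\ell(\hat u_\ell)/\sigma_\ell(\hat u_\ell)\}^2\,.
\]

All three steps take polynomial time. Step 3 is a bisection. For Step 2, let $\Pi_\cB$ be the projection onto $\cB$. We show that, with probability tending to one, the iteration
\begin{equation}\label{eq:iter}
x\mapsto\Pi_{\cB}\Big[x-\frac{c_0}{36\|v\|^2}\{F(x)-d\}\Big]
\end{equation}
converges to $\tilde u$ at a geometric rate that does not depend on $p$.

\begin{remark}
(a) Several ingredients are borrowed. Step 1 is spectral matrix estimation in the spirit of \cite{Chatterjee}. Step 2 is a weighted version of degree equations such as those of \cite{SYJ}. Spending a vanishing fraction of the data to learn efficient weights goes back to \cite{Bickel}.

(b) The main difficulty is that $I_\ell$ may exceed $\bar I$ by a power of $p$. A bias that is of second order in the errors of the other nodes can then dominate the standard error of $\hat\theta_\ell$. Eigenvectors are known to have a second-order bias \citep{XZ}, which is reduced when the noise is asymmetric \citep{CCF}. In a similar spirit, Step 2 uses weights that are independent of the noise, and it works on the scale $u=e^\theta$ without a sign constraint. Section \ref{sec:bias} shows that the remaining bias is negligible as soon as $\bar I\to\infty$.

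(c) Unlike the estimator of \cite{CHKYY}, ours uses the bound $K$. Every valid bound leads to the same limits.
\end{remark}

\subsection{Asymptotic properties.}

We first take $\eta$ to be deterministic. Section \ref{sec:eta} gives a data-driven choice that works whenever $\bar I\to\infty$.

\begin{condition}\label{c:eta}
$\eta\to0$ and $\eta^3\bar I\to\infty$.
\end{condition}

\subsubsection{Consistency.}

Uniform consistency is governed by the requirement
\begin{equation}\label{eq:sum}
\sum_{\ell=1}^p\exp(-cI_\ell)\to0\quad\text{for every }c>0\,.
\end{equation}
It holds if $I_{\min}\gg\log p$. It implies $I_{\min}\to\infty$ and, by Jensen's inequality, $\bar I\gg\log p$. In the dense case it is therefore equivalent to $\pi\gg p^{-1/2}\log^{1/2}p$.

\begin{theorem}\label{tm:cons}
Let Conditions {\rm\ref{c:K}} and {\rm\ref{c:eta}} hold.

{\rm(a)} If $I_{\min}\to\infty$, then $\max_{\ell}\PP(|\hat\theta_\ell-\theta_\ell|>x)\to0$ for every $x>0$.

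{\rm(b)} If \eqref{eq:sum} holds, then $|\hat\bth-\bth|_\infty=\op(1)$ and
\[
\max_{\ell\in[p]}I_\ell^{1/2}|\hat\theta_\ell-\theta_\ell|=\{1+\op(1)\}(2\log p)^{1/2}\,.
\]
\end{theorem}

\subsubsection{Asymptotic normality.}

The next theorem is our main result. It involves no logarithmic factors, so it also applies where uniformly consistent estimation is impossible.

\begin{theorem}\label{tm:normal}
Let Conditions {\rm\ref{c:K}} and {\rm\ref{c:eta}} hold. Fix $s\ge1$, and let $\ell_1,\ldots,\ell_s$ be distinct nodes with $\min_kI_{\ell_k}\to\infty$. Then, for each of these nodes,
\begin{equation}\label{eq:expansion}
I_\ell^{1/2}(\hat\theta_\ell-\theta_\ell)=G_\ell^*+\op(1)\,,\qquad \hat I_\ell/I_\ell=1+\op(1)\,,
\end{equation}
and
\[
{\rm diag}(\hat I_{\ell_1}^{1/2},\ldots,\hat I_{\ell_s}^{1/2})(\hat\theta_{\ell_1}-\theta_{\ell_1},\ldots,\hat\theta_{\ell_s}-\theta_{\ell_s})^\top\to\mathcal N(\mathbf 0,\mathbf I_s)
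\]
in distribution. In the dense case, the requirements $\bar I\to\infty$ and $\min_kI_{\ell_k}\to\infty$ are both equivalent to $\pi\gg p^{-1/2}$.
\end{theorem}

\begin{remark}
In the dense case, the variance \eqref{eq:old} exceeds $I_\ell^{-1}$ by a factor of order $1+(p\pi^4)^{-1}$, which diverges below $\pi\asymp p^{-1/4}$. At $\pi=p^{-1/3}$, just outside the range covered by \cite{CHKYY}, the error of $\hat\theta_\ell$ is still $\Op(p^{-1/6})$. The phase transition is thus a property of the triangle counts rather than of the released data.
\end{remark}

\subsection{Lower bounds.}

Take any sequence $\bth^0$ satisfying Condition \ref{c:K} and any constant $h>0$, and put
\[
\Theta=\{\bth:\theta^0_\ell-h\le\theta_\ell\le\theta_\ell^0\ \text{for all }\ell\in[p]\}\,.
\]
Condition \ref{c:K} holds throughout $\Theta$, and $I_\ell(\bth)\asymp I_\ell(\bth^0)$ there. Theorems \ref{tm:cons} and \ref{tm:normal} hold along arbitrary sequences. They therefore hold uniformly over $\Theta$ when their hypotheses hold at $\bth^0$. The next theorem gives the converses.

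\begin{theorem}\label{tm:lower}
Let $\check\bth$ be any, possibly randomized, estimator based on $\mathbf Z$. It may depend on $\bth^0$ and $h$.

{\rm(a)} If $\sup_{\bth\in\Theta}\max_\ell\PP_{\bth}(|\check\theta_\ell-\theta_\ell|>x)\to0$ for every $x>0$, then $I_{\min}(\bth^0)\to\infty$.

{\rm(b)} If $\sup_{\bth\in\Theta}\PP_{\bth}(|\check\bth-\bth|_\infty>x)\to0$ for every $x>0$, then \eqref{eq:sum} holds at $\bth^0$.

{\rm(c)} If $I_\ell(\bth^0)\to\infty$, then for every $x>0$,
\[
\liminf_{p\to\infty}\sup_{\bth\in\Theta}\PP_{\bth}\{I_\ell^{1/2}(\bth)|\check\theta_\ell-\theta_\ell|>x\}\ge2\{1-\Phi(x)\}\,.
\]

{\rm(d)} If \eqref{eq:sum} holds at $\bth^0$, then for every $c\in(0,\sqrt2)$,
\[
\inf_{\bth\in\Theta}\PP_{\bth}\Big\{\max_{\ell\in[p]}I_\ell^{1/2}(\bth)|\check\theta_\ell-\theta_\ell|\le c\log^{1/2}p\Big\}\to0\,.
\]
\end{theorem}

\begin{remark}
For bounded $\pi$, Theorem \ref{tm:lower} with $\alpha=\beta=(1+e^\pi)^{-1}$ applies to every mechanism in Proposition \ref{pn:rr}. Symmetric jittering followed by our estimator is therefore optimal over all such mechanisms and all estimators. The bounds do not cover mechanisms that aggregate several edges before adding noise, such as the release of noisy degrees.
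\end{remark}

\section{Simultaneous inference.}\label{sec:sim}

\subsection{Confidence regions by score inversion.}

A Wald interval evaluates its standard error at $\hat\theta_\ell$, and this adds an error that matters when $p$ intervals are combined. To reach the exact threshold we invert the score statistics instead, as \cite{Wilson} did for a binomial proportion. For a level $\nu\in(0,1)$ and a nonempty $\cJ\subset[p]$, let
\[
z_\cJ=\Phi^{-1}\Big(\frac{1+\nu^{1/|\cJ|}}2\Big)\,,\qquad \mathcal C_{\ell,\cJ}=\{x\le K:|T_\ell(e^x)|\le z_\cJ\}\,.
\]
The critical value is the one used by \cite{CHKYY}. Let $\mathcal R$ be the class of rectangles in $\mathbb R^p$, and let $\bze\sim\mathcal N(\mathbf0,\mathbf I_p)$.

\begin{theorem}\label{tm:sim}
Let Conditions {\rm\ref{c:K}} and {\rm\ref{c:eta}} hold.

{\rm(a)} If $\bar I\gg\log p$, then
\begin{equation}\label{eq:ga}
\sup_{R\in\mathcal R}\big|\PP[\{T_\ell(u_\ell)\}_{\ell\in[p]}\in R]-\PP(\bze\in R)\big|\to0\,.
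\end{equation}
Hence $\PP(\theta_\ell\in\mathcal C_{\ell,\cJ}\text{ for all }\ell\in\cJ)\to\nu$, uniformly in $\cJ$.

{\rm(b)} If $I_{\min}\gg\log p$, then
\[
\max_{\ell\in[p]}\ \sup_{x\in\mathcal C_{\ell,[p]}}I_\ell^{1/2}|x-\hat\theta_\ell|\le\{1+\op(1)\}(2\log p)^{1/2}\,.
\]

{\rm(c)} If $I_{\min}\gg\log^3p$, then \eqref{eq:ga} also holds with $\hat I_\ell^{1/2}(\hat\theta_\ell-\theta_\ell)$ in place of $T_\ell(u_\ell)$.
\end{theorem}

\begin{remark}
(a) In the dense case, parts (a) and (b) require $\pi\gg p^{-1/2}\log^{1/2}p$. Part (c), the direct counterpart of Theorem 3 of \cite{CHKYY}, requires $\pi\gg p^{-1/2}\log^{3/2}p$. In general, part (a) remains valid even if some nodes carry almost no information.

(b) The width in part (b) is optimal. Suppose that, uniformly over $\Theta$, a region has coverage bounded away from zero and, with probability tending to one, fits in a box with half-widths $c(I_\ell^{-1}\log p)^{1/2}$, where $c<\sqrt2$. Then the center of its smallest enclosing box contradicts Theorem \ref{tm:lower}(d).
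\end{remark}

\subsection{Adaptive selection of $\eta$.}\label{sec:eta}

The order of $\bar I$ can be read off the spectrum of $\mathbf Y=(Y_{i,j})$. Put $\hat\Lambda=\gamma^2\|\mathbf Y\|_{\rm op}^2/p$. Let $\hat\eta=2^{-k}$, where $k$ is the largest positive integer with $16^k\le\min(\hat\Lambda,\log p)$, and $k=1$ if there is none.

\begin{proposition}\label{pn:eta}
Theorems {\rm\ref{tm:cons}}, {\rm\ref{tm:normal}} and {\rm\ref{tm:sim}} remain true for $\eta=\hat\eta$, with Condition {\rm\ref{c:eta}} replaced by $\bar I\to\infty$.
\end{proposition}

In Theorems \ref{tm:cons} and \ref{tm:sim}, the other hypotheses already imply $\bar I\to\infty$. So under Condition \ref{c:K}, a single estimator is coordinatewise consistent, or uniformly consistent, whenever Theorem \ref{tm:lower} allows any estimator to be.

\section{Application to the sparse $\beta$-model.}\label{sec:sparse}

In the scaling of \cite{CKL}, there is a set $\mathcal S$ of $s\le p/2$ hubs, and
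\[
\theta_\ell=\Big(\omega_2\mathbf 1_{\{\ell\in\mathcal S\}}-\frac{\omega_1}2\Big)\log p+\theta_\ell^+\,.
\]
We take $\max_\ell|\theta_\ell^+|\le K$. The $\theta^+_\ell$ need not be equal outside $\mathcal S$, and the estimator does not use $\mathcal S$, $\omega_1$ or $\omega_2$. Put
\[
\gamma_*=p^{\omega_1}(p+sp^{2\omega_2})^{-1/2}\,.
\]
If $0\le2\omega_2\le\omega_1$, then Condition \ref{c:K} holds and $U\asymp p^{-\omega_1}(p+sp^{2\omega_2})$. By \eqref{eq:order}, $I_\ell\asymp(\gamma/\gamma_*)^2$ outside $\mathcal S$. When this diverges, so does $U$, and $I_\ell\asymp p^{2\omega_2}(\gamma/\gamma_*)^2$ on $\mathcal S$. The preceding results give the following.

\begin{corollary}
Let $0\le2\omega_2\le\omega_1$ and $\eta=\hat\eta$. If $\gamma\gg\gamma_*$, then every $\hat\theta_\ell$ is asymptotically normal and efficient. If $\gamma\gg\gamma_*\log^{1/2}p$, then
\[
|\hat\bth-\bth|_\infty=\Op(\gamma^{-1}\gamma_*\log^{1/2}p)\,,
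\]
and Theorem {\rm\ref{tm:sim}(a)} and {\rm(b)} apply. In the sense of Theorem {\rm\ref{tm:lower}}, the two conditions are necessary for coordinatewise and for uniform consistency, respectively.
\end{corollary}

\begin{remark}
The rate in Section 6 of \cite{CHKYY} requires $\omega_1<1/2$ and $\gamma\gg p^{-1/3+2\omega_1/3}\log^{1/6}p$, and it worsens as hubs are added. Here $\gamma_*\le p^{-1/2+\omega_1}$, and hubs help. For example, $\omega_1=0.8$, $\omega_2=0.4$ and $s\asymp p^{0.9}$ give $\gamma_*\asymp p^{-0.05}$. Their rate also covers $\omega_1<2\omega_2\le2\omega_1$. In that range the hub parameters tend to $+\infty$, and our results do not apply.
\end{remark}

\appendix
\section*{Appendices: technical proofs.}

Below, $p$ is sufficiently large. Unless stated otherwise, $c$, $C$ and the implied constants depend only on $K$ and $C_1$. We use two known inequalities.

\begin{inequ}\label{in:clt}
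Let $G$ be a sum of $n\ge4$ independent centered random vectors in $\mathbb R^p$, $p\ge3$, whose coordinates are bounded in modulus by $b$. Suppose that the coordinates of $G$ have unit variances and covariances bounded in modulus by $\Delta$. Then, for a universal constant $C$,
\[
\sup_{R\in\mathcal R}|\PP(G\in R)-\PP(\bze\in R)|\le C\{b^2\log^7(pn)\}^{1/6}+C(\Delta\log^2p)^{1/3}\,.
\]
Moreover, moving each face of $R$ by at most $x$ changes $\PP(\bze\in R)$ by at most $Cx\log^{1/2}p$.
\end{inequ}

The first assertion combines Proposition 2.1 of \cite{CCK} with the Gaussian comparison bound of \cite{CCKK}. The second is Nazarov's inequality \citep[Lemma A.1]{CCK}.

\begin{inequ}[\citealp{Finner}]\label{in:finner}
Let each of finitely many events $E_\ell$ be determined by a subset of a finite family of independent random variables. If no variable belongs to more than two of the subsets, then $\PP(\bigcap_\ell E_\ell)\le\prod_\ell\PP(E_\ell)^{1/2}$.
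\end{inequ}

\section{Proofs of Theorems \ref{tm:cons} and \ref{tm:normal}.}

Define
\[
\Lambda=\frac{\gamma^2U^2}p\,,\qquad\tau=\frac1{\gamma U^{1/2}}\,,\qquad r=\Lambda^{-1/2}+\Big(\frac{\log p}U\Big)^{1/2}\,.
\]
By \eqref{eq:order}, $\bar I\lesssim\Lambda$. So $\bar I\to\infty$ forces $\Lambda\to\infty$ and $U\ge(p\Lambda)^{1/2}$. Using \eqref{eq:order} again, together with $U\le B^2p$, we obtain
\begin{equation}\label{eq:scales}
U\ge p^{1/2}\,,\qquad I_\ell\asymp u_\ell^2/\tau^2\lesssim\tau^{-2}\,,\qquad\bar I\asymp\Lambda\,,\qquad\tau^2=\frac U{p\Lambda}\lesssim\frac1\Lambda\,,\qquad r\to0\,.
\end{equation}
Let $\cF$ be the $\sigma$-field generated by the split and the pilot observations. Given $\cF$, the observations in the main sample are independent and keep their original laws. The following lemma is proved in Section \ref{sec:pflem1}.

\begin{lemma}\label{la:key}
Let Conditions {\rm\ref{c:K}} and {\rm\ref{c:eta}} hold.

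{\rm(a)} There are $\cF$-measurable $b_{\ell,j}$ such that $G_\ell=\sum_{j\ne\ell}m_{\ell,j}b_{\ell,j}(Z_{\ell,j}-q_{\ell,j})$ satisfies
\[
\max_\ell|T_\ell(u_\ell)-G_\ell|=\Op(r)\,.
\]
With probability tending to one, $\max_{\ell,j}|b_{\ell,j}|\lesssim U^{-1/2}$ and ${\rm Var}(G_\ell\mid\cF)=1$ for all $\ell$. Along every sequence of nodes, $G_\ell-G_\ell^*=\op(1)$.

{\rm(b)} There are a deterministic $\varepsilon\to0$, a constant $c_1>0$, and random variables $\Gamma_\ell\ge0$ with the following properties. Along every sequence of nodes $\Gamma_\ell=\Op(1)$, and $\max_\ell\Gamma_\ell=\Op(\log^{1/2}p)$. With probability tending to one, for all $\ell$ with $\tau\Gamma_\ell\le c_1$ and all $t\in[0,B]$, there is a number $\bar D_\ell(t)$ such that
\begin{gather}
N_\ell(t)=N_\ell(u_\ell)-(t-u_\ell)\bar D_\ell(t)\,,\qquad\bar D_\ell(t)\asymp D_\ell(t)\asymp\gamma U\,,\qquad\sigma_\ell^2(t)\asymp U\,,\label{eq:lin}\\
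\Big|\frac{\bar D_\ell(t)}{D_\ell(t)}-1\Big|+\Big|\frac{\sigma_\ell(t)}{\sigma_\ell(u_\ell)}-1\Big|\lesssim\tau\Gamma_\ell+|t-u_\ell|\,,\qquad
\Big|\frac{u_\ell D_\ell(t)}{I_\ell^{1/2}\sigma_\ell(t)}-1\Big|\lesssim\varepsilon+|t-u_\ell|\,.\label{eq:slope}
\end{gather}
\end{lemma}

We first draw a common consequence. For $\cJ\subset[p]$, let
\[
\rho_\cJ=\max_{\ell\in\cJ}\big[\tau\Gamma_\ell+I_\ell^{-1/2}|T_\ell(u_\ell)|\big]\,,
\]
and suppose that $\rho_\cJ=\op(1)$. The following statements then hold for all $\ell\in\cJ$, with probability tending to one. Since $\gamma U=U^{1/2}/\tau$ and $B-u_\ell\ge1$, \eqref{eq:scales} and \eqref{eq:lin} give
\[
\min\{N_\ell(0),-N_\ell(B)\}\ge U^{1/2}\{cI_\ell^{1/2}-C|T_\ell(u_\ell)|\}>0\,.
\]
So $\hat u_\ell$ is a zero of $N_\ell$. For every $t\in[0,B]$, \eqref{eq:lin} also gives
\begin{equation}\label{eq:invert}
t-u_\ell=\frac{\sigma_\ell(u_\ell)T_\ell(u_\ell)-\sigma_\ell(t)T_\ell(t)}{\bar D_\ell(t)}\,,\qquad\Big|\frac t{u_\ell}-1\Big|\lesssim\frac{|T_\ell(u_\ell)|+|T_\ell(t)|}{I_\ell^{1/2}}\,.
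\end{equation}
In particular $|\hat u_\ell/u_\ell-1|\lesssim\rho_\cJ$, so that $\hat u_\ell(\hat\theta_\ell-\theta_\ell)=(\hat u_\ell-u_\ell)\{1+O(\rho_\cJ)\}$. Taking $t=\hat u_\ell$ in \eqref{eq:slope} and \eqref{eq:invert}, we conclude that
\begin{equation}\label{eq:master}
\hat I_\ell^{1/2}(\hat\theta_\ell-\theta_\ell)=T_\ell(u_\ell)\{1+O(\rho_\cJ)\}\,,\qquad\hat I_\ell/I_\ell=1+O(\rho_\cJ+\varepsilon)\,,\qquad\ell\in\cJ\,.
\end{equation}

\subsection{Proof of Theorem \ref{tm:cons}.}

For (a), let $\ell$ attain the maximum. By Lemma \ref{la:key}, $T_\ell(u_\ell)=\Op(1)$ and $\rho_{\{\ell\}}=\op(1)$. Then \eqref{eq:master} gives $\hat\theta_\ell-\theta_\ell=\Op(I_\ell^{-1/2})=\op(1)$.

For (b), we have $\Lambda\gg\log p$, so $\tau\max_\ell\Gamma_\ell=\op(1)$. When ${\rm Var}(G_\ell\mid\cF)=1$ we have $\sum_jm_{\ell,j}b_{\ell,j}^2\lesssim1$. Hoeffding's inequality and \eqref{eq:sum} then give, for every $x>0$,
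\[
\PP\Big(\max_\ell I_\ell^{-1/2}|G_\ell|>x\Big)\le2\sum_\ell\exp(-cx^2I_\ell)+o(1)\to0\,.
\]
Since also $I_{\min}\to\infty$, Lemma \ref{la:key}(a) yields $\rho_{[p]}=\op(1)$. Hence $|\hat\bth-\bth|_\infty=\op(1)$. By \eqref{eq:master},
\[
\max_\ell I_\ell^{1/2}|\hat\theta_\ell-\theta_\ell|=\{1+\op(1)\}\max_\ell|T_\ell(u_\ell)|\,.
\]
The last maximum is $\{1+\op(1)\}(2\log p)^{1/2}$ by \eqref{eq:ga}, whose proof in Section \ref{sec:pfsim} uses only Lemma \ref{la:key}(a). \hfill$\Box$

\subsection{Proof of Theorem \ref{tm:normal}.}

For $\cJ=\{\ell_1,\ldots,\ell_s\}$, Lemma \ref{la:key} gives $\rho_\cJ=\op(1)$ and $T_\ell(u_\ell)=G^*_\ell+\op(1)$. So \eqref{eq:expansion} follows from \eqref{eq:master}. Each $G_\ell^*$ has unit variance, and its coefficients in \eqref{eq:info} are $O(\gamma u_\ell I_\ell^{-1/2})=O(U^{-1/2})$. Two different scores share only one observation, so their covariance is $O(U^{-1})$. The Lindeberg--Feller theorem completes the proof. \hfill$\Box$

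\section{Proof of Theorem \ref{tm:lower}.}

In this section and in Section \ref{sec:pflem2}, $I_\ell$ means $I_\ell(\bth^0)$. We use three elementary facts. First, $|(\log\psi')'|\le1$, so $I_\ell(\bth)=I_\ell\{1+O(|\bth-\bth^0|_\infty)\}$ when $|\bth-\bth^0|_\infty\le1$. Second, by Taylor's theorem, the Kullback--Leibler divergence between Bernoulli laws with means $y$ and $y'$ equals
\begin{equation}\label{eq:kl}
\frac{(y-y')^2}{2y''(1-y'')}\quad\text{for some $y''$ between $y$ and $y'$}\,.
\end{equation}
Third, for laws $P,Q$ and an event $E$, the data processing inequality gives
\begin{equation}\label{eq:dpi}
Q(E)\log\{1/P(E)\}\le\KL(Q\|P)+\log2\,.
\end{equation}
The next lemma is proved in Section \ref{sec:pflem2}.

\begin{lemma}\label{la:cube}
For each $\epsilon_0\in(0,1)$ there are $h_0,\Delta_0>0$, depending only on $\epsilon_0$ and $C_1$, with the following property. Let $\mathcal A\subset[p]$, and suppose that $0<h_\ell\le h_0$ and $h_\ell^2I_\ell\ge\Delta_0$ for $\ell\in\mathcal A$. Let $\mathcal H$ be the set of $\bth$ with $\theta_\ell\in\{\theta_\ell^0,\theta_\ell^0-h_\ell\}$ on $\mathcal A$ and $\theta_\ell=\theta^0_\ell$ elsewhere. Then every estimator satisfies
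\[
\min_{\bth\in\mathcal H}\PP_{\bth}\big(|\check\theta_\ell-\theta_\ell|<h_\ell/2\text{ for all }\ell\in\mathcal A\big)\le\exp\Big[-\frac12\sum_{\ell\in\mathcal A}\exp\{-(1+\epsilon_0)h_\ell^2I_\ell/8\}\Big]\,.
\]
\end{lemma}

(a) Let $\ell$ attain $I_{\min}$. Let $P$ be the law under $\bth^0$, and let $Q$ be the law after $\theta_\ell^0$ is lowered by $\min(h,1)$. By \eqref{eq:kl}, $\KL(Q\|P)\lesssim I_{\min}$. Consistency provides events $E$ with $Q(E)\to1$ and $P(E)\to0$. Then \eqref{eq:dpi} forces $I_{\min}\to\infty$.

(b) By (a), $I_{\min}\to\infty$. Given $c>0$, apply Lemma \ref{la:cube} with $\epsilon_0=1/2$, $\mathcal A=[p]$ and $h_\ell=\min(h,h_0,c^{1/2})$. The left side tends to one. Hence the sum on the right tends to zero, and that sum is at least $\sum_\ell\exp(-cI_\ell)$.

(c) Consider the submodel in which $\theta_\ell=\theta_\ell^0-I_\ell^{-1/4}+tI_\ell^{-1/2}$ and the other coordinates equal those of $\bth^0$. For $t$ in any bounded set, it eventually lies in $\Theta$, and $I_\ell(\bth)/I_\ell\to1$ uniformly. Evaluate $q_{\ell,j}$ and $G^*_\ell$ at $t=0$, and let $q_{\ell,j}(t)$ be the mean at $t$. The likelihood ratio of $t$ against $0$ is $\prod_{j\ne\ell}(1+x_j)$, where
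\[
x_j=\frac{\{q_{\ell,j}(t)-q_{\ell,j}\}(Z_{\ell,j}-q_{\ell,j})}{q_{\ell,j}(1-q_{\ell,j})}\,.
\]
Under $t=0$ we have $\max_j|x_j|\lesssim|t|I_\ell^{-1/2}$, $\sum_jx_j=tG_\ell^*+\op(1)$ and $\sum_jx_j^2=t^2+\op(1)$. So the log-likelihood ratio is $tG_\ell^*-t^2/2+\op(1)$, and $G_\ell^*$ is asymptotically standard normal by the Lindeberg--Feller theorem. The submodel is thus locally asymptotically normal with unit information. By the local asymptotic minimax theorem \citep{Hajek}, the limiting maximal risk under the loss $\mathbf 1_{\{|\cdot|>x\}}$ is at least the expected loss of a standard normal variable. This proves (c).

(d) Let $\mathcal A$ consist of the $\lceil p/2\rceil$ nodes with the largest $I_\ell$. At least $p/2$ nodes have information at most $\min_{\ell\in\mathcal A}I_\ell$, so \eqref{eq:sum} gives $\min_{\ell\in\mathcal A}I_\ell\gg\log p$. Choose $c'>c$ and $\epsilon_0\in(0,1)$ with $(1+\epsilon_0)c'^2<2$. Set $h_\ell=2c'(I_\ell^{-1}\log p)^{1/2}$, which tends to zero uniformly on $\mathcal A$. The bound in Lemma \ref{la:cube} is at most
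\[
\exp\{-p^{1-(1+\epsilon_0)c'^2/2}/4\}\to0\,.
\]
Since $\mathcal H\subset\Theta$ and $I_\ell(\bth)/I_\ell\to1$ uniformly on $\mathcal H$, (d) follows. \hfill$\Box$

\section{Proof of Theorem \ref{tm:sim}.}\label{sec:pfsim}

(a) Given $\cF$, the vector $(G_\ell)_{\ell\in[p]}$ is a sum of $p(p-1)/2$ independent centered vectors, one for each pair. With probability tending to one, Inequality \ref{in:clt} applies conditionally, with $b\lesssim U^{-1/2}$ and $\Delta\lesssim U^{-1}$. Since $U\ge p^{1/2}$, \eqref{eq:ga} holds with $G_\ell$ in place of $T_\ell(u_\ell)$. Since $\Lambda\gg\log p$, we have $r\log^{1/2}p\to0$. Lemma \ref{la:key}(a) and Nazarov's inequality now give \eqref{eq:ga}. The coverage statement follows from $\PP(\max_{\ell\in\cJ}|\zeta_\ell|\le z_\cJ)=\nu$.

(b) We have $z_{[p]}=\{1+o(1)\}(2\log p)^{1/2}$ and $\max_\ell|T_\ell(u_\ell)|=\Op(\log^{1/2}p)$. By \eqref{eq:scales},
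\begin{equation}\label{eq:rho}
\rho_{[p]}=\Op\{(I_{\min}^{-1}\log p)^{1/2}\}=\op(1)\,.
\end{equation}
Let $t=e^x$ with $x\in\mathcal C_{\ell,[p]}$. By \eqref{eq:invert}, $t/u_\ell=1+\op(1)$, uniformly in $x$ and $\ell$. Then \eqref{eq:slope} and \eqref{eq:invert} give, again uniformly,
\[
I_\ell^{1/2}(x-\theta_\ell)=T_\ell(u_\ell)-T_\ell(t)+\op(\log^{1/2}p)\,.
\]
By \eqref{eq:master}, $I_\ell^{1/2}(\hat\theta_\ell-\theta_\ell)=T_\ell(u_\ell)+\op(\log^{1/2}p)$ uniformly. Subtract, and use $|T_\ell(t)|\le z_{[p]}$.

(c) By \eqref{eq:master} and \eqref{eq:rho},
\[
\max_\ell|\hat I_\ell^{1/2}(\hat\theta_\ell-\theta_\ell)-T_\ell(u_\ell)|=\Op(I_{\min}^{-1/2}\log p)=\op(\log^{-1/2}p)\,.
\]
Part (a) and Nazarov's inequality complete the proof. \hfill$\Box$

\section{Proof of Proposition \ref{pn:eta}.}

Let $\mathbf P=\{f(u_iu_j)\}_{i,j\in[p]}$, including the diagonal. Entrywise, $uu^\top/(1+B^2)\le\mathbf P\le uu^\top$, so $\|\mathbf P\|_{\rm op}\asymp U$. A symmetric $p\times p$ matrix whose upper-triangular entries are independent, centered and bounded by $b$ has operator norm at most $Cbp^{1/2}$ with probability tending to one \citep[Corollary 4.4.8]{Vershynin}. The diagonal of $\mathbf P$ is bounded by one. Hence, for deterministic $\eta$ and with probability tending to one,
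\begin{equation}\label{eq:opnorm}
\|\mathbf Y-\mathbf P\|_{\rm op}\lesssim p^{1/2}/\gamma=U\Lambda^{-1/2}\,,\qquad\|\mathbf Y^0-\mathbf P\|_{\rm op}\lesssim\eta^{-1}U\Lambda^{-1/2}\,.
\end{equation}
By the first bound, $c\Lambda\le\hat\Lambda\le C\Lambda$ with probability tending to one. On this event, $\hat\eta$ equals one of a bounded number of deterministic values. Each is of order $\min(\Lambda,\log p)^{-1/4}$, and so satisfies Condition \ref{c:eta}.

Theorem \ref{tm:cons} and \eqref{eq:expansion} assert convergence in probability. By a union bound they hold for all these values at once, and hence for $\hat\eta$. The normal limit follows because $G_\ell^*$ does not depend on $\eta$. In Theorem \ref{tm:sim} we have $\Lambda\gg\log p$, so $\hat\eta$ equals a single deterministic value with probability tending to one. \hfill$\Box$

\section{Proofs of Lemmas \ref{la:key} and \ref{la:cube}.}

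\subsection{Proof of Lemma \ref{la:key}.}\label{sec:pflem1}

We use the following properties without further mention. We have $c_0\le f'\le1$, and $f'$ is $2$-Lipschitz, so $|f(x+y)-f(x)-f'(x)y|\le y^2$. The function $V$ is $\gamma$-Lipschitz, and $V\asymp1$. On $[0,B^2]$, $\kappa\asymp1$ and $|\kappa'|+|\kappa''|\lesssim1$. For $i\ne j$, the errors $e_{i,j}=Y_{i,j}-f(u_iu_j)=(Z_{i,j}-q_{i,j})/\gamma$ are centered and bounded by $1/\gamma$.

\subsubsection{The pilot weights.}

Let $\varepsilon=C\{\eta+(\eta^3\Lambda)^{-1/2}+U^{-1/4}\}$ with $C$ large. Then $\varepsilon\to0$ and $\varepsilon\gg\Lambda^{-1/2}$. We show that, with probability tending to one,
\begin{equation}\label{eq:pilot}
\|v-u\|\le\varepsilon U^{1/2}\,,\qquad\max_{i\in[p]}\sum_{j=1}^p(1-m_{i,j})u_j^2\le\varepsilon U\,.
\end{equation}
By Hoeffding's inequality and $\sum_ju_j^4\le B^2U$, the maximum exceeds $B^2+\eta U+U^{3/4}$ with probability at most $p\exp(-2U^{1/2}/B^2)\to0$. This proves the second bound.

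For the first, let $k=\lceil1/\eta\rceil$, and let $u_i'$ be $u_i$ rounded up to a multiple of $B/k$. Let $\mathbf P'$ have entries $u_iu_j/(1+u_i'u_j)$. Each row of $\mathbf P'$ is a multiple of one of $k$ vectors, so its rank is at most $k$. Also $\|\mathbf P'-\mathbf P\|_{\rm F}\le B^2U/k$. Since $\hat{\mathbf P}$ is a best approximation of $\mathbf Y^0$ of rank at most $k$,
\[
\|\hat{\mathbf P}-\mathbf P'\|_{\rm F}^2\le2\langle\mathbf Y^0-\mathbf P',\hat{\mathbf P}-\mathbf P'\rangle\le2\big\{(2k)^{1/2}\|\mathbf Y^0-\mathbf P\|_{\rm op}+\|\mathbf P-\mathbf P'\|_{\rm F}\big\}\|\hat{\mathbf P}-\mathbf P'\|_{\rm F}\,.
\]
By the definition of $\hat x$, the bound $f'\ge c_0$ and \eqref{eq:opnorm},
\[
\|\hat x\hat x^\top-uu^\top\|_{\rm F}\le2\|\mathbf O-uu^\top\|_{\rm F}\le2c_0^{-1}\|\hat{\mathbf P}-\mathbf P\|_{\rm F}\lesssim U\{\eta+(\eta^3\Lambda)^{-1/2}\}\,.
\]
Let $y_i=|\hat x_i|$. As $y$ and $u$ are nonnegative,
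\[
\|\hat x\hat x^\top-uu^\top\|_{\rm F}^2\ge\|yy^\top-uu^\top\|_{\rm F}^2=\frac{\|y-u\|^2\|y+u\|^2+\langle y-u,y+u\rangle^2}2\ge\frac U2\|y-u\|^2\,.
\]
Truncation at $B$ does not increase the distance to $u$, and \eqref{eq:pilot} follows.

From now on we condition on $\cF$ and assume \eqref{eq:pilot}. All conditional bounds are uniform over this event. Note that $\|v\|^2\asymp U$. If $\|x-u\|\le\varepsilon U^{1/2}$, then $\sum_j|v_jx_j-u_j^2|\lesssim\varepsilon U$. Hence, for any numbers $\phi_j$ lying between two positive constants,
\begin{equation}\label{eq:rows}
\sum_jm_{i,j}v_jx_j\phi_j\asymp U\quad\text{for all }i\in[p]\,.
\end{equation}

\subsubsection{Solving the moment equations.}

For $x,y\in\mathbb R^p$, put $[x,y]=\{\sum_{i<j}m_{i,j}(x_iy_j+x_jy_i)^2\}^{1/2}$. This is a seminorm in each argument, and $[x,y]\le\sqrt2\|x\|\|y\|$. By \eqref{eq:pilot},
\[
[u,y]^2=U\|y\|^2+\langle u,y\rangle^2-\frac12\sum_{i,j}(1-m_{i,j})(u_iy_j+u_jy_i)^2\ge(1-2\varepsilon)U\|y\|^2\,.
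\]
Therefore $[v,y]\ge[u,y]-[v-u,y]\ge\frac34\|v\|\|y\|$.

Take $x,x'\in\cB$, and let $y=x-x'$ and $\bar x=(x+x')/2$. Then $x_ix_j-x_i'x_j'=\bar x_iy_j+\bar x_jy_i$. By the mean value theorem there are $\phi_{i,j}=\phi_{j,i}\in[c_0,1]$ such that, for every $z\in\mathbb R^p$,
\[
\langle F(x)-F(x'),z\rangle=\sum_{i<j}m_{i,j}\phi_{i,j}(\bar x_iy_j+\bar x_jy_i)(v_iz_j+v_jz_i)\,.
\]
The right side is at most $[\bar x,y][v,z]$, so $\|F(x)-F(x')\|\le3\|v\|^2\|y\|$. Taking $z=y$ and using $\|\bar x-v\|\le c_0\|v\|/4$, we also get
\begin{equation}\label{eq:mono}
\langle F(x)-F(x'),y\rangle\ge[v,y]\big(c_0[v,y]-[\bar x-v,y]\big)\ge\frac{c_0}4\|v\|^2\|y\|^2\,.
\end{equation}

We now follow the standard argument for strongly monotone maps. Expanding the square and using the last two bounds shows that \eqref{eq:iter} is a contraction of $\cB$ with factor $(1-c_0^2/144)^{1/2}$. Its fixed point $x$ satisfies $\langle F(x)-d,x-u\rangle\le0$, because $u\in\cB$. Put $\xi=d-F(u)$, so that
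\[
\xi_i=\sum_jm_{i,j}v_je_{i,j}\,,\qquad\EE(\xi_i^2\mid\cF)\lesssim U/\gamma^2=\tau^2U^2\,.
\]
By \eqref{eq:mono},
\[
\|x-u\|\lesssim\|\xi\|/U=\Op(\tau p^{1/2})=\Op(U^{1/2}\Lambda^{-1/2})\,.
\]
So, with probability tending to one, $\|x-u\|\le\varepsilon U^{1/2}$. Then $x$ is interior to $\cB$, and hence solves \eqref{eq:moment}. By \eqref{eq:mono} there is no other solution in $\cB$. We work on this event, on which $\delta=\tilde u-u$ satisfies
\begin{equation}\label{eq:delta}
F(u+\delta)-F(u)=\xi\,,\qquad\|\delta\|\le\varepsilon U^{1/2}\,.
\end{equation}

\subsubsection{The bias from the other nodes.}\label{sec:bias}

Let $w=u+v$ and $S=\sum_jw_j\delta_j^2$. Call a family of vectors $b^{(1)},\ldots,b^{(p)}$ \emph{admissible} if it is $\cF$-measurable and $|b_j^{(\ell)}|\lesssim w_j$ for all $\ell$ and $j$. We show that, for every admissible family,
\begin{equation}\label{eq:bias}
S+\max_\ell|\langle b^{(\ell)},\delta\rangle|=\Op(\tau Ur)\,,\qquad A:=\sum_jv_j^2|\delta_j|=\Op(\tau U)\,.
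\end{equation}
Put $g_{i,j}=m_{i,j}f'(u_iu_j)$, $L_i=\sum_jg_{i,j}v_j\delta_j$ and $M=\max_i|L_i|$. By \eqref{eq:delta}, $M+S\lesssim\varepsilon U$. We improve this by bounding $S$ and $M$ in terms of each other.

\emph{Bound for $S$.} The $i$th equation in \eqref{eq:delta} reads
\[
\xi_i=\sum_jm_{i,j}v_j\{f(\tilde u_i\tilde u_j)-f(u_i\tilde u_j)\}+\sum_jm_{i,j}v_j\{f(u_i\tilde u_j)-f(u_iu_j)\}\,.
\]
By the mean value theorem and \eqref{eq:rows}, the first sum is $\delta_i$ times a number of exact order $U$. The second differs from $u_iL_i$ by at most $u_i^2S$. Hence
\begin{equation}\label{eq:entry}
|\delta_i|\lesssim U^{-1}\{|\xi_i|+u_i(M+S)\}\,.
\end{equation}
Square this, multiply by $w_i$ and sum over $i$. We have $\sum_iw_iu_i^2\lesssim U$ and $\sum_iw_i\lesssim(pU)^{1/2}$, and $\tau^2(pU)^{1/2}=\tau U\Lambda^{-1/2}$. By Markov's inequality,
\begin{equation}\label{eq:S}
S\lesssim U^{-2}\sum_iw_i\xi_i^2+U^{-1}(M+S)^2\lesssim\Op(\tau U\Lambda^{-1/2})+\varepsilon(M+S)\,.
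\end{equation}

\emph{Bound for linear functionals.} Let $\mathbf H$ be the Jacobian of $F$ at $u$. Its entries are $H_{i,i}=\sum_jg_{i,j}v_ju_j$ and $H_{i,j}=g_{i,j}u_iv_j$ for $j\ne i$. Since $u$ is interior to $\cB$, \eqref{eq:mono} gives $y^\top\mathbf Hy\gtrsim U\|y\|^2$ for all $y$. Hence $\|\mathbf H^{-1}\|_{\rm op}\lesssim U^{-1}$ and $H_{i,i}\gtrsim U$. Expand $f$ at $u_iu_j$ with increment $u_j\delta_i+u_i\delta_j+\delta_i\delta_j$. Then \eqref{eq:delta} becomes $\xi=\mathbf H\delta+Q$, where
\[
|Q_i|\le|\delta_iL_i|+\sum_jv_j(u_j\delta_i+u_i\delta_j+\delta_i\delta_j)^2\lesssim M|\delta_i|+U\delta_i^2+u_i^2S\,.
\]
The last step uses $S\lesssim U$.

Let $b$ belong to an admissible family, and let $y$ solve $\mathbf H^\top y=b$. Then $y$ is $\cF$-measurable and $\|y\|\lesssim U^{-1/2}$. The $j$th equation is
\[
H_{j,j}y_j=b_j-v_j\sum_ig_{i,j}u_iy_i\,,
\]
and the last sum is at most $\|u\|\|y\|\lesssim1$ in modulus. So $|y_j|\lesssim w_j/U$. Now $\langle b,\delta\rangle=\langle y,\xi\rangle-\langle y,Q\rangle$, and
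\[
|\langle y,Q\rangle|\lesssim U^{-1}\Big(M\|w\|\|\delta\|+US+S\sum_iw_iu_i^2\Big)\lesssim\varepsilon M+S\,.
\]
Moreover $\langle y,\xi\rangle=\sum_{i<j}m_{i,j}(y_iv_j+y_jv_i)e_{i,j}$, and the squared coefficients sum to $[v,y]^2\lesssim1$. By Hoeffding's inequality, the maximum of $|\langle y,\xi\rangle|$ over the $p$ members of the family is $\Op(\gamma^{-1}\log^{1/2}p)$. Since $\gamma^{-1}\log^{1/2}p\le\tau Ur$,
\begin{equation}\label{eq:M}
\max_\ell|\langle b^{(\ell)},\delta\rangle|\lesssim\Op(\tau Ur)+\varepsilon M+S\,.
\end{equation}

\emph{Combining the bounds.} The family $b^{(i)}_j=g_{i,j}v_j$ is admissible, and for it the left side of \eqref{eq:M} is $M$. Substituting \eqref{eq:S} gives $M+S\lesssim\Op(\tau Ur)+\varepsilon(M+S)$. As $\varepsilon\to0$, it follows that $M+S=\Op(\tau Ur)$. Then \eqref{eq:M} proves the first part of \eqref{eq:bias} for every admissible family. For the second part, \eqref{eq:entry} gives $A\lesssim U^{-1}\sum_jv_j^2|\xi_j|+M+S=\Op(\tau U)$.

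\subsubsection{Proof of part (a).}

Put $a^*_{\ell,j}=u_j\kappa(u_\ell u_j)$ and
\[
\sigma_\ell^{*2}=\sum_{j\ne\ell}a_{\ell,j}^{*2}V(u_\ell u_j)=\frac{I_\ell}{\gamma^2u_\ell^2}\asymp U\,,\qquad\bar\sigma_\ell^2=\sum_ja_{\ell,j}^2(u_\ell)V(u_\ell u_j)\,.
\]
Then $G_\ell^*=\sum_{j\ne\ell}a_{\ell,j}^*(Z_{\ell,j}-q_{\ell,j})/\sigma_\ell^*$. By \eqref{eq:rows}, each of $\bar\sigma_\ell^2$, $\sigma_\ell^2(t)$ and $D_\ell(t)/\gamma$ is of exact order $U$. Furthermore,
\begin{equation}\label{eq:approx}
|\bar\sigma_\ell^2-\sigma_\ell^{*2}|\lesssim\varepsilon U\,,\qquad|\sigma_\ell^2(t)-\sigma_\ell^{*2}|+|D_\ell(t)/\gamma-\sigma_\ell^{*2}|\lesssim(\varepsilon+|t-u_\ell|)U\,.
\end{equation}
To see this, first replace the factor $m_{\ell,j}v_j^2$ or $m_{\ell,j}v_j\tilde u_j$ in each sum by $u_j^2$, for $j\ne\ell$. By \eqref{eq:pilot} and \eqref{eq:delta}, this costs $O(\varepsilon U)$. Then replace the arguments of $\kappa$, $f'$ and $V$ by $u_\ell u_j$. This costs at most a constant times $\sum_ju_j^2(|t-u_\ell|+|v_j-u_j|+|\delta_j|)\lesssim(|t-u_\ell|+\varepsilon)U$, with $t=u_\ell$ in the case of $\bar\sigma_\ell^2$. Since $\kappa f'=\kappa^2V$, each sum has now become $\sigma_\ell^{*2}$.

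Take $b_{\ell,j}=a_{\ell,j}(u_\ell)/\bar\sigma_\ell$. Then $|b_{\ell,j}|\lesssim U^{-1/2}$ and ${\rm Var}(G_\ell\mid\cF)=1$. We have
\begin{align*}
|N_\ell(u_\ell)-\bar\sigma_\ell G_\ell|&=\gamma\Big|\sum_ja_{\ell,j}(u_\ell)\{f(u_\ell\tilde u_j)-f(u_\ell u_j)\}\Big|\\
&\lesssim\gamma\Big|\sum_ja_{\ell,j}(u_\ell)f'(u_\ell u_j)\delta_j\Big|+\gamma S\,.
\end{align*}
The coefficients of $\delta_j$ form an admissible family. By \eqref{eq:bias}, the right side is $\Op(\gamma\tau Ur)=\Op(U^{1/2}r)$, uniformly in $\ell$. Also $|\sigma_\ell^2(u_\ell)-\bar\sigma_\ell^2|\lesssim\gamma A=\Op(U^{1/2})$, so $\bar\sigma_\ell/\sigma_\ell(u_\ell)=1+\Op(U^{-1/2})$ uniformly. Hoeffding's inequality gives $\max_\ell|G_\ell|=\Op(\log^{1/2}p)$. Together these bounds yield $\max_\ell|T_\ell(u_\ell)-G_\ell|=\Op(r)$.

It remains to compare $G_\ell$ with $G_\ell^*$. Unconditionally, the contribution of the pilot pairs to $G_\ell^*$ has mean zero and variance $\eta$, so it is $\op(1)$. Given $\cF$, the rest of $G_\ell^*$ differs from $G_\ell$ by a centered variable with variance at most
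\[
\sum_jm_{\ell,j}\Big\{\frac{v_j\kappa(u_\ell v_j)}{\bar\sigma_\ell}-\frac{u_j\kappa(u_\ell u_j)}{\sigma_\ell^*}\Big\}^2\lesssim\varepsilon^2\,,
\]
by \eqref{eq:pilot} and \eqref{eq:approx}. This proves (a).

\subsubsection{Proof of part (b).}

Let $W_\ell(t)=\gamma U^{-1/2}\sum_ja_{\ell,j}(t)e_{\ell,j}$ and
\[
\Gamma_\ell=|W_\ell'(0)|+\int_0^B|W_\ell''(t)|\,{\rm d}t+\frac A{\tau U}\,.
\]
We have $|a'_{\ell,j}(t)|+|a''_{\ell,j}(t)|\lesssim v_j^2$. By Hoeffding's inequality, $W_\ell'(0)$ and each $W''_\ell(t)$ have bounded conditional sub-Gaussian norms. By the triangle inequality for that norm, so does the sum of the first two terms of $\Gamma_\ell$. With \eqref{eq:bias}, this gives the stated orders of $\Gamma_\ell$ and $\max_\ell\Gamma_\ell$. Note that $\sup_t|W_\ell'(t)|\le\Gamma_\ell$.

For $t\in[0,B]$,
\begin{align*}
N_\ell(t)-N_\ell(u_\ell)={}&U^{1/2}\{W_\ell(t)-W_\ell(u_\ell)\}\\
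&+\gamma\sum_j\{a_{\ell,j}(t)-a_{\ell,j}(u_\ell)\}\{f(u_\ell u_j)-f(u_\ell\tilde u_j)\}\\
&-\gamma\sum_ja_{\ell,j}(t)\{f(t\tilde u_j)-f(u_\ell\tilde u_j)\}\,.
\end{align*}
The first two terms are bounded in modulus by a constant times
\[
|t-u_\ell|(U^{1/2}\Gamma_\ell+\gamma A)\lesssim|t-u_\ell|\,\gamma U\,\tau\Gamma_\ell\,.
\]
The third equals $-(t-u_\ell)\gamma\sum_ja_{\ell,j}(t)\tilde u_j\phi_j$, where $\phi_j\in[c_0,1]$ and $|\phi_j-f'(t\tilde u_j)|\le2|t-u_\ell||\tilde u_j|$. By \eqref{eq:rows}, the factor multiplying $-(t-u_\ell)$ is of exact order $\gamma U$. It differs from $D_\ell(t)$ by $O(\gamma|t-u_\ell|\|\tilde u\|^2)=O(\gamma U|t-u_\ell|)$. For a small enough $c_1$, this proves \eqref{eq:lin} and the bound on $\bar D_\ell/D_\ell$, where we set $\bar D_\ell(u_\ell)=D_\ell(u_\ell)$.

Next,
\[
|\sigma_\ell^2(t)-\sigma^2_\ell(u_\ell)|\lesssim|t-u_\ell|\sum_j(v_j^3+v_j^2|\tilde u_j|)\lesssim U|t-u_\ell|\,,
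\]
which completes the first bound in \eqref{eq:slope}. The second follows from \eqref{eq:approx} and $I_\ell^{1/2}=\gamma u_\ell\sigma_\ell^*$. \hfill$\Box$

\subsection{Proof of Lemma \ref{la:cube}.}\label{sec:pflem2}

As in lower bounds for exact community recovery \citep{ABH}, we ask whether changing one coordinate increases the likelihood. For $\bth\in\mathcal H$ and $\ell\in\mathcal A$, let $\bth^{(\ell)}$ be the element of $\mathcal H$ that differs from $\bth$ only in coordinate $\ell$. Let $R_\ell$ be the log-likelihood ratio of $\bth^{(\ell)}$ against $\bth$.

The success events in the lemma are disjoint for distinct $\bth\in\mathcal H$. Hence their average probability is at most
\begin{align*}
\frac1{|\mathcal H|}\sum_{\mathbf z}\max_{\bth\in\mathcal H}\PP_{\bth}(\mathbf Z=\mathbf z)&\le\frac1{|\mathcal H|}\sum_{\bth\in\mathcal H}\PP_{\bth}(\bth\text{ maximizes the likelihood over }\mathcal H)\\
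&\le\max_{\bth\in\mathcal H}\PP_{\bth}(R_\ell\le0\text{ for all }\ell\in\mathcal A)\,.
\end{align*}
The ratio $R_\ell$ depends only on row $\ell$ of $\mathbf Z$, and each pair lies in two rows. By Inequality \ref{in:finner}, the last probability is at most $\exp\{-\frac12\sum_{\ell\in\mathcal A}\PP_{\bth}(R_\ell>0)\}$. It therefore suffices to show that
\begin{equation}\label{eq:tail}
\PP_{\bth}(R_\ell>0)\ge\exp\{-(1+\epsilon_0)\Delta/8\}\,,\qquad\text{where }\Delta=h_\ell^2I_\ell\,.
\end{equation}

Let $P$ and $P'$ be the laws of row $\ell$ under $\bth$ and $\bth^{(\ell)}$, with means $q_j$ and $q_j'$. Then
\[
|q_j'-q_j|=\gamma h_\ell\psi'(\theta_\ell^0+\theta_j^0)\{1+O(h_0)\}\,,
\]
and both means are within $O(h_0)$ of their value under $\bth^0$. Put $\lambda=1/2+\epsilon_0/10$, and let $Q$ be the product Bernoulli law with means $q_j+\lambda(q_j'-q_j)$. By \eqref{eq:kl},
\[
\KL(Q\|P)=\frac{\lambda^2\Delta}2\{1+O(h_0)\}\,,\qquad\KL(Q\|P')=\frac{(1-\lambda)^2\Delta}2\{1+O(h_0)\}\,.
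\]
The mean of $R_\ell$ under $Q$ is the difference of these divergences, namely $\{\epsilon_0/10+O(h_0)\}\Delta$. Its variance under $Q$ is at most $C\sum_j(q_j'-q_j)^2\lesssim\Delta$. For small $h_0$, Chebyshev's inequality gives $Q(R_\ell>0)\ge1-C/(\epsilon_0^2\Delta)$. Since $4\lambda^2\le1+\epsilon_0/2$, \eqref{eq:dpi} yields
\[
\log\frac1{P(R_\ell>0)}\le\frac{(1+\epsilon_0/2)(1+Ch_0)\Delta/8+\log2}{1-C/(\epsilon_0^2\Delta)}\le\frac{(1+\epsilon_0)\Delta}8\,,
\]
provided that $h_0$ is small and $\Delta_0$ is large. This proves \eqref{eq:tail}. \hfill$\Box$

\end{document}
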